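# Anomalously large eigenfunction intensities in power-law random banded matrices with 1/2 < α < 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real Gaussian $N\times N$ matrices whose entries fall off as $|i-j|^{-\alpha}$, with $1/2<\alpha<1$ and any fixed bandwidth. We prove that, in every fixed energy interval and for large $N$, the mean weight of eigenfunction components with $N\psi^2(x)\ge y$ is at least $\exp(-Cy^{2-2\alpha}\ln^4y)$ for $2\le y\le N^{1-\varepsilon}$. With probability tending to one, the largest value of $N\psi^2(x)$ is at least $(\ln N)^{1/(2-2\alpha)-o(1)}$. Thus neither the exponential tail nor the $\ln N$ law of the Gaussian Orthogonal Ensemble holds anywhere in this range of $\alpha$. These bounds apply to a class of variance profiles that includes the hierarchical version of the ensemble. For that version, at large fixed bandwidth and in the bulk of the spectrum, we prove an upper bound showing that both exponents are optimal for the class.

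## I. Introduction.

Power-law random banded matrices (PRBM) are a standard model of the Anderson transition. Their entries are

$$H_{ij}=a(|i-j|)\,\Phi_{ij},\qquad a(r)=\min\{1,(r/b)^{-\alpha}\},\tag{1}$$

where $\Phi$ is drawn from the Gaussian Orthogonal Ensemble (GOE), normalized by $\mathbb E\Phi_{ij}^2=1+\delta_{ij}$. Mirlin, Fyodorov, Dittes, Quezada and Seligman [1] studied this ensemble by means of a nonlinear $\sigma$-model. They predicted that for $1/2<\alpha<1$ the states are extended at every bandwidth $b$. They also calculated perturbative corrections to the GOE eigenfunction statistics, and likened the model to a conductor of dimension $d=2/\sigma$, where $\sigma=2\alpha-1$.

Perturbation theory does not describe rare large values of the intensity $y=N\psi^2(x)$. In the GOE their probability is exponentially small in $y$, and the largest intensity is of order $\ln N$. The latter property extends to generalized Wigner matrices [2]. For disordered conductors, field theory predicts slower tails, such as $\exp(-\mathrm{const}\,\ln^3y)$ in three dimensions, caused by anomalously localized states [3,4]. For PRBM with $1/2<\alpha<1$, Bogomolny and Sieber [5] found numerically that the components are not Gaussian, and fitted them by a generalized hyperbolic distribution.

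Rigorous work on this regime has concerned upper bounds on the intensity. Fan, Yang and Yin [6] proved delocalization for complex PRBM with bandwidth at least $N^\varepsilon$. Von Soosten and Warzel [7] treated the hierarchical (ultrametric) ensemble of Ref. [8]. For $1/2<\alpha<3/4$, they bounded all intensities by $N^\varepsilon$ in intervals where the mean density of states is assumed bounded below. In the opposite direction, Lai and Yang [9] showed that the entrywise local law fails for two-dimensional band matrices of sublogarithmic bandwidth. We know of no earlier determination of the tail exponent for power-law ensembles.

The purpose of this paper is to show how far the resemblance to the GOE can extend. At fixed $b$ and $1/2<\alpha<1$, we prove that the tail is at least $\exp(-y^{2-2\alpha+o(1)})$ (Theorem 1), and that the largest intensity is at least $(\ln N)^{1/(2-2\alpha)-o(1)}$ (Theorem 2). Both proofs apply to a class of variance profiles. The hierarchical ensemble belongs to this class and, for large fixed $b$ and bulk energies, attains both exponents (Theorem 3). We do not prove the matching upper bound for the profile (1) itself.

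The exponent has a simple origin. A state that escapes from a site only by hops longer than $R$ has width $R^{-\sigma}$. A region of size $R$ has $g\sim R^{1-\sigma}$ levels within this width. We show that about $g$ linear conditions on one row of $H$ suffice to produce such a resonance. It raises the local density of states by a factor $R^\sigma$. A second fluctuation of similar cost puts the weight of $g$ levels into one eigenfunction. The intensity is then $y\sim gR^\sigma=R$, and the probability is roughly $\exp(-y^{1-\sigma})$.

## II. The class of ensembles and the distribution of intensities.

Throughout, $1/2<\alpha<1$, so that $0<\sigma<1$ and $1-\sigma=2-2\alpha$. Let $H$ be real symmetric, with centered Gaussian entries that are independent up to symmetry. We say that $H$ is in the class $\mathcal C(\alpha,\kappa)$ if the variances $S_{ij}$ satisfy

$$S_{ii}\ge\kappa^{-1},\qquad \kappa^{-1}N^{-2\alpha}\le S_{ij}\le\kappa(1+|i-j|)^{-2\alpha}.\tag{2}$$

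For every $b>0$, the ensemble (1) is in this class with $\kappa$ independent of $N$.

Let $\lambda_k,\psi_k$ be the eigenvalues, which are almost surely simple, and the normalized eigenvectors. Fix a compact interval $I$ of positive length, and let $I_0$ be its middle half. We study

$$\mathcal W_x(y)=\sum_{\lambda_k\in I}\psi_k^2(x)\,\mathbf 1\{N\psi_k^2(x)\ge y\},\qquad Y_N=\max_{\lambda_k\in I}\max_xN\psi_k^2(x).\tag{3}$$

Positive constants $C,c$ depend on $\alpha,\kappa,I$ and may change from line to line. We write $G(z)=(H-z)^{-1}$, and $e_x$ for the coordinate vectors. The trace and Hilbert–Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$.

We shall use four standard facts.

**(a) Spectral averaging and eigenvalue counting** [10, Eqs. (2.2), (2.13)]. Let $A$ be $H$ or a principal submatrix, and let $\mathcal N_J$ count its eigenvalues in an interval $J$. For Borel sets $B$ and integers $l\ge1$,

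$$\mathbb E\,[\mathbf 1_B(A)]_{ii}\le C|B|,\tag{4}$$

$$\mathbb E\,\mathcal N_J(\mathcal N_J-1)\cdots(\mathcal N_J-l+1)\le(CN|J|)^l.\tag{5}$$

In (4) it suffices to average over $A_{ii}$.

**(b) The Khatri–Šidák inequality** [11]. For a centered Gaussian vector $h$, a symmetric convex set $\mathcal K$ and a vector $u$,

$$\mathbb P(h\in\mathcal K,\ |u\cdot h|\le s)\ge\mathbb P(h\in\mathcal K)\,\mathbb P(|u\cdot h|\le s).$$

**(c) Gaussian concentration** [12]. A function $f$ of independent standard Gaussians satisfies $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$. If $f$ is real and $L$-Lipschitz, each one-sided deviation by $s$ from its mean has probability at most $e^{-s^2/2L^2}$.

**(d) Resolvent bounds.** One has $\|Ge_x\|^2=\operatorname{Im}G_{xx}/\operatorname{Im}z$. If $f$ is the Stieltjes transform of a positive measure of mass at most one, then both $|f'|$ and $|f|^2$ are at most $\operatorname{Im}f/\operatorname{Im}z$.

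## III. Rare fluctuations of the local spectral measure: General estimates.

We treat the two fluctuations separately here and combine them in Sec. IV.

### A. Narrow resonances.

**Lemma 1.** *Let $H\in\mathcal C(\alpha,\kappa)$ and $E\in I$. Let $R=2^p$ be sufficiently large and $\eta=R^{-\sigma}$. For every $N$ and $x$,*

$$\mathbb P\Big(\eta\operatorname{Im}G_{xx}(E+i\eta)\ge\frac{2c_1}{\ln^2R}\Big)\ge\exp\big(-C_1R^{1-\sigma}\ln^3R\big).\tag{6}$$

The proof combines a Birman–Schwinger factorization with weights of Combes–Thomas type [13]. The perturbation is not small in norm, but becomes small after a matrix of low rank is removed.

*Proof.* Put $z=E+i\eta$. Let $K$ be $H$ with row and column $x$ deleted, and let $h=(H_{ix})_{i\ne x}$. Divide the remaining sites into shells, some possibly empty:

$$\Lambda_j=\{i:2^j\le|i-x|<2^{j+1}\}\quad(0\le j<p),\qquad\Lambda_p=\{i:|i-x|\ge R\}.$$

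With $\eta_j=2^{-\sigma j}$, condition (2) gives

$$\sum_{i\in\Lambda_j}S_{xi}\le C\eta_j,\qquad\sum_{i\in\Lambda_j,\,i'\in\Lambda_k}S_{ii'}\le C2^k\eta_j\quad(k<j).\tag{7}$$

For $j\ge k+2$, the second bound follows from $|i-i'|\ge2^{j-1}$. For $j=k+1$, the sum is at most $C\sum_{s\le2^k}s^{-\sigma}$, and we use $\sigma<1$.

Write $K=\bigoplus_jK_j+V$, where $K_j$ is the restriction to $\Lambda_j$. Define $D_j=f_j(K_j)$, with $f_j(s)=s-z$ if $|s-z|\ge\eta_j$, and $f_j(s)=\eta_j$ otherwise. Then $|f_j(s)|\ge\max(\eta_j,|s-E|)$, and $D_p=K_p-z$. Setting $F=\bigoplus_j(K_j-z-D_j)$, we obtain from (4)

$$\mathbb E\,(|D_j|^{-1})_{ii}\le C\ln R,\qquad\mathbb E\operatorname{rank}F\le C\sum_{j<p}2^j\eta_j\le CR^{1-\sigma}.\tag{8}$$

Introduce the weights

$$P=\bigoplus_j\eta_j^{-1/2}|D_j|^{-1/2},\qquad Q=\bigoplus_j\eta_j^{1/2}|D_j|^{-1/2}.$$

They satisfy $\|P\|\le1/\eta$ and $\|Q\|\le1$, and $U=P(\bigoplus_jD_j)Q$ is unitary. With $T=PVQ$,

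$$P(K-z)Q=U+T+PFQ.\tag{9}$$

The matrices $K_j$, the entries of $V$ and the entries of $h$ are independent. Hence (7) and (8) give

$$\mathbb E\|T\|_2^2\le C\ln^2R\sum_{j\ne k}\frac{\eta_k}{\eta_j}\sum_{i\in\Lambda_j,\,i'\in\Lambda_k}S_{ii'}\le C\ln^2R\sum_{k<p}(p-k)2^k\eta_k\le CR^{1-\sigma}\ln^2R,$$

and likewise $\mathbb E\|Ph\|^2\le C\ln^2R$. By Markov's inequality, with probability at least $1/2$ the matrix $K$ satisfies

$$\operatorname{rank}F+4\|T\|_2^2\le\ell:=\lceil CR^{1-\sigma}\ln^2R\rceil,\qquad\mathbb E_h\|Ph\|^2\le C\ln^2R.$$

Fix such a $K$. Obtain $T'$ from $T$ by setting to zero the singular values above $1/2$. There are at most $4\|T\|_2^2$ of them. Inverting (9), we find

$$(K-z)^{-1}=Q(U+T')^{-1}P+L,\qquad\operatorname{rank}L\le\ell.\tag{10}$$

Since $\|(U+T')^{-1}\|\le2$, we also have $\|L\|\le3/\eta$.

The real vectors annihilated by $L$ form a subspace of codimension at most $2\ell$. Let $u_s$ be an orthonormal basis of its orthogonal complement. The conditions $|u_s\cdot h|\le\eta/(6\ell)$ together imply $\|Lh\|\le1$. Each has probability at least $c\eta/\ell$.

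The symmetric convex set $\{\|h\|\le C,\ \|Ph\|\le C\ln R\}$ has probability at least $1/2$. We intersect it with these conditions, using (b) repeatedly. By (10), with probability at least $\frac12(c\eta/\ell)^{2\ell}\ge e^{-C\ell\ln R}$, the vector $f=(K-z)^{-1}h$ satisfies

$$\|f\|\le C\ln R,\qquad|h\cdot f|\le C\ln R.$$

Finally, $1/G_{xx}=H_{xx}-z-h\cdot f$, whose imaginary part is $-\eta(1+\|f\|^2)$. The entry $H_{xx}$ is independent of $K$ and $h$. It lies within $\eta$ of $E+\operatorname{Re}(h\cdot f)$ with probability at least $c\eta e^{-C\ln^2R}$. In that case $\eta\operatorname{Im}G_{xx}\ge1/[2(1+\|f\|^2)]$. Multiplying the three probabilities gives (6). ∎

### B. From resonances to single eigenfunctions.

Let $4\le n\le N^{1-\sigma}/(4\kappa)$, and put $\delta=n/N$ and $v=n/N^2$. By (2), we may write

$$H=H'+\sqrt v\,\Phi,\tag{11}$$

where $H'\in\mathcal C(\alpha,2\kappa)$ and $\Phi$ is an independent GOE matrix. Let $\mu$ be the spectral measure of $H'$ at the site $x$. Partition the real line into *windows* $J$ of length $\delta$, and set

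$$\mathcal M_x(u)=\sum_{J\subset I_0}\mu(J)\,\mathbf 1\{N\mu(J)\ge u\}.$$

**Lemma 2.** *For $N\ge C$ there is a function $Z_x(H')\ge0$ with $\mathbb EZ_x\le Ce^{-n}$ such that, for all $u>0$,*

$$\mathbb E_\Phi\mathcal W_x(c_0u)\ge e^{-Cn\ln n}\,[\mathcal M_x(u)-Z_x].\tag{12}$$

*Proof.* Fix $H'$ and a window $J\subset I_0$ with $\mu(J)>0$. The unit vector $\phi=\mu(J)^{-1/2}\mathbf 1_J(H')e_x$ has $\phi(x)=\mu(J)^{1/2}$. In the decomposition $\mathbb R\phi\oplus\phi^\perp$, write

$$H=\begin{pmatrix}\gamma&w^T\\w&\tilde H\end{pmatrix}.$$

By rotation invariance of $\Phi$, the blocks $\gamma,w,\tilde H$ are independent. The scalar $\gamma$ is Gaussian with mean $\gamma_0\in J$ and variance $2v$. Also $w=w_0+\sqrt v\,\xi$, where $\|w_0\|\le\delta$ and $\xi$ is a standard Gaussian vector.

For a symmetric matrix $A$ of size at most $N$, define

$$m_A(\lambda)=N^{-1}\operatorname{Tr}(A-\lambda-i\delta)^{-1},\qquad\Theta_A(\lambda)=\lambda+\delta\operatorname{Re}m_A(\lambda).$$

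Since $|\Theta_A(\lambda)-\lambda|\le1/2$, the equation $\Theta_{\tilde H}(\lambda)=\gamma_0$ has a smallest solution $\lambda_*$. Call $J$ *regular* if $\operatorname{Im}m_{\tilde H}(\lambda_*)\le C_0$, with $C_0$ chosen below.

*Irregular windows carry little weight.* Let $K$ again be $H$ with the site $x$ deleted. The eigenvalues of both $K$ and $\tilde H$ interlace those of $H$, so $|m_K-m_{\tilde H}|\le\pi/n\le1$. Every irregular window is therefore contained in

$$\mathcal B=\{\Theta_K(\lambda)+s:\ |s|\le2\delta,\ \operatorname{dist}(\lambda,I)\le1,\ \operatorname{Im}m_K(\lambda)>C_0-1\}.$$

For fixed $\lambda$, let $\mathcal N_l$ count the eigenvalues of $K$ within $2^l\delta$ of $\lambda$. Then $n\operatorname{Im}m_K(\lambda)\le\sum_{l\ge0}4^{1-l}\mathcal N_l$. By (5), $\mathbb Ee^{s\mathcal N_l}\le\exp[C2^ln(e^s-1)]$ for $s\ge0$. Convexity now gives

$$\mathbb E\,e^{n\operatorname{Im}m_K(\lambda)}\le\sum_{l\ge0}2^{-l-1}\,\mathbb E\exp(2^{3-l}\mathcal N_l)\le e^{Cn},\tag{13}$$

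an estimate of the same kind as [7, Theorem 2.2].

Let $\lambda$ run over one window, and let $X$ be the value of $\operatorname{Im}m_K$ at its center. By (d), $\operatorname{Im}m_K\le2X$ and $|\Theta_K'|\le1+2X$ on that window. It contributes to $\mathcal B$ only if $2X>C_0-1$, and then contributes measure at most $(5+2X)\delta$. There are at most $C/\delta$ relevant windows. For $C_0$ large, (13) thus yields $\mathbb E|\mathcal B|\le Ce^{-n}$.

Put $Z_x=\mathbb E_\Phi\mu(\mathcal B)$. The set $\mathcal B$ does not depend on $H'_{xx}$, so (4) gives

$$\sum_{J\subset I_0}\mu(J)\,\mathbb P_\Phi(J\text{ irregular})\le Z_x,\qquad\mathbb EZ_x\le Ce^{-n}.\tag{14}$$

*A regular window produces an eigenfunction.* Fix $\tilde H$ such that $J$ is regular. By (d), $|\lambda_*-\gamma_0|\le\sqrt{C_0\delta}$. Hence $[\lambda_*-\delta,\lambda_*+\delta]\subset I$ for large $N$. Regularity means that the eigenvalues $\tilde\lambda_j$ of $\tilde H$ satisfy

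$$\sum_j\frac v{(\tilde\lambda_j-\lambda_*)^2+\delta^2}\le C_0.\tag{15}$$

Call $j$ *near* if $|\tilde\lambda_j-\lambda_*|\le2\delta$, and *far* otherwise. There are at most $5C_0n$ near indices. Let $\Omega$ be the set of points of $[\lambda_*-\delta,\lambda_*+\delta]$ at distance at least $1/(10C_0N)$ from every $\tilde\lambda_j$. Then $|\Omega|\ge\delta$.

For $\lambda\in\Omega$, put $f_\lambda=(\tilde H-\lambda)^{-1}w$ and $\Gamma(\lambda)=\lambda+w\cdot f_\lambda$. We claim that the conditions

$$\|f_\lambda\|\le C_2,\qquad|\Gamma(\lambda)-\gamma_0|\le C_2\delta,\qquad f_\lambda(x)\le0\tag{16}$$

hold with probability at least $e^{-Cn\ln n}$ over $w$.

Suppose first that $w_0=0$, and use coordinates in the eigenbasis of $\tilde H$. By (15), the far indices contribute at most $5C_0$ to $\mathbb E\|f_\lambda\|^2$. Their contribution to $w\cdot f_\lambda$ has variance at most $10C_0v\le10C_0\delta^2$, and its mean is

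$$\sum_{\rm far}\frac v{\tilde\lambda_j-\lambda}=\delta\operatorname{Re}m_{\tilde H}(\lambda_*)+O(\delta)=\gamma_0-\lambda_*+O(\delta).$$

Here replacing $\lambda$ by $\lambda_*+i\delta$ in the far terms costs $O(\delta)$ by (15), and restoring the near terms costs at most $5C_0nv/\delta=5C_0\delta$.

Independently, require $|\xi_j|\le1/n$ for all near $j$. This has probability at least $(c/n)^{5C_0n}$. The near indices then contribute at most $C$ to $\|f_\lambda\|^2$ and at most $C/N$ to $|w\cdot f_\lambda|$. Markov's and Chebyshev's inequalities for the far part now give the first two conditions in (16) with probability at least $e^{-Cn\ln n}$.

Those two conditions are even in $w$, so the third costs at most a factor of two. To restore $w_0$, we use the Cauchy–Schwarz bound $\mathbb P_{w_0}(\mathcal A)\ge e^{-\|w_0\|^2/v}\,\mathbb P_0(\mathcal A)^2$, valid for any event $\mathcal A$. Since $\|w_0\|^2/v\le n$, the claim follows.

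If $\Gamma(\lambda)=\gamma$, then $\phi-f_\lambda$ is an eigenvector of $H$ with eigenvalue $\lambda$. Let $\varrho$ be the density of $\gamma$. By a change of variables, the mean number of such $\lambda\in\Omega$ satisfying (16) is

$$\int_\Omega\mathbb E_w\big[\Gamma'(\lambda)\,\varrho(\Gamma(\lambda))\,\mathbf 1_{(16)}\big]\,d\lambda\ge e^{-Cn\ln n}.\tag{17}$$

We used $\Gamma'=1+\|f_\lambda\|^2\ge1$, the bound $\varrho\ge cv^{-1/2}e^{-Cn}$ under (16), and $|\Omega|\ge\sqrt v$. With $c_0=1/(1+C_2^2)$, each of these normalized eigenvectors satisfies

$$(\psi\cdot\phi)^2\ge c_0,\qquad\psi^2(x)\ge c_0\,\mu(J).$$

The vectors $\phi$ belonging to different windows are orthonormal. An eigenvector is therefore counted for at most $1/c_0$ windows. Summing (17) over the windows with $N\mu(J)\ge u$ and using (14), we obtain (12). ∎

## IV. Analysis of the eigenfunction statistics.

### A. Tail of the distribution and inverse participation ratios.

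Fix $\varepsilon>0$. Let $y$ exceed a large constant, with $y\le N^{1-\varepsilon}$, and choose $R=2^p\in[y,2y)$. Let $E$ be the center of $I$. Using the constants of Lemma 1 for the class $\mathcal C(\alpha,2\kappa)$, set

$$\eta=R^{-\sigma},\qquad\beta=\frac{c_1}{\ln^2R},\qquad n=4C_1R^{1-\sigma}\ln^3R,\qquad u=\frac{n\beta}{10\eta}.$$

For large $N$, this $n$ is admissible in (11), and $\delta\le\eta$. Moreover $c_0u=cR\ln R\ge y$.

Let $G'$ be the resolvent of $H'$, and put $X_x=(\eta\operatorname{Im}G'_{xx}(E+i\eta)-\beta)_+$. In the integral

$$\eta\operatorname{Im}G'_{xx}(E+i\eta)=\int\frac{\eta^2\,d\mu(s)}{(s-E)^2+\eta^2},$$

the windows with $N\mu(J)<u$ contribute at most $\beta(\pi\eta+2\delta)/(10\eta)\le0.6\beta$. The windows not contained in $I_0$ contribute at most $C\eta^2\le0.4\beta$. The remaining ones contribute at most $\mathcal M_x(u)$. Thus $\mathcal M_x(u)\ge X_x$, and the two lemmas give

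$$\mathbb E_\Phi\mathcal W_x(y)\ge e^{-Cn\ln n}(X_x-Z_x),\qquad\mathbb EX_x\ge\beta e^{-n/4},\qquad\mathbb EZ_x\le Ce^{-n}.\tag{18}$$

We average over $H'$ and note that $n\ln n\le Cy^{1-\sigma}\ln^4y$. Bounded values of $y$ are covered by monotonicity. This proves the first result.

**Theorem 1.** *Let $1/2<\alpha<1$ and $H\in\mathcal C(\alpha,\kappa)$. Let $I$ be a compact interval of positive length, and let $\varepsilon>0$. There is $C=C(\alpha,\kappa,I,\varepsilon)$ such that, for $N\ge C$, every site $x$, and $2\le y\le N^{1-\varepsilon}$,*

$$\mathbb E\,\mathcal W_x(y)\ge\exp\big(-Cy^{2-2\alpha}\ln^4y\big).\tag{19}$$

This has a direct consequence for the inverse participation ratios $I_q=\sum_x|\psi(x)|^{2q}$ considered in Ref. [1]. Put $\langle I_q\rangle=\mathbb E\sum_{\lambda_k\in I}I_q(\psi_k)/\mathbb E\mathcal N_I$. Since $\mathcal N_I\le N$, we have $N^{q-1}\langle I_q\rangle\ge y^{q-1}\min_x\mathbb E\mathcal W_x(y)$. The choice $y=(q/\ln^4q)^{1/(2-2\alpha)}$ gives, for large $q$,

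$$\liminf_{N\to\infty}N^{q-1}\langle I_q\rangle\ge\exp\Big(\frac{q\ln q}{2-2\alpha}-Cq\ln\ln q\Big).\tag{20}$$

The GOE value is $(2q-1)!!=\exp(q\ln q+O(q))$. The ratio to it therefore grows faster than exponentially in $q$, however large the fixed bandwidth is.

### B. The largest intensity in a typical matrix.

A bound on a mean does not show that large intensities occur in most samples. To prove that they do, we apply concentration first to $H'$ and then to $\Phi$.

Take $y=c\,[\ln N/(\ln\ln N)^4]^{1/(1-\sigma)}$. In this subsection, $\mathcal W_x$ and (18) refer to the interval $I_0$ in place of $I$, and a bar denotes the average over $x$. If $c$ is small enough, then for large $N$

$$\tfrac14\beta e^{-n/4}e^{-Cn\ln n}\ge N^{-1/10}.$$

The resolvent identity shows that $\overline X$ is Lipschitz in $H'$, in Hilbert–Schmidt norm, with constant $1/(\eta\sqrt N)$. Hence $\operatorname{Var}\overline X\le N^{-1+o(1)}$, and $\overline X\ge\frac12\beta e^{-n/4}$ with probability tending to one. By Markov's inequality, also $\overline Z\le\frac14\beta e^{-n/4}$ with probability tending to one. For such $H'$, (18) gives

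$$\mathbb E_\Phi\overline{\mathcal W}(y)\ge N^{-1/10}.\tag{21}$$

Let $\zeta=N^{-5/4}$, and define

$$\mathcal F=\frac1N\sum_x\int_{\operatorname{dist}(s,I_0)\le\zeta}\Big(\operatorname{Im}G_{xx}(s+i\zeta)-\frac y{4N\zeta}\Big)_+ds.$$

For $|s-\lambda_k|\le\zeta$, the $k$th term of $\operatorname{Im}G_{xx}$ is at least $\psi_k^2(x)/(2\zeta)$. If $N\psi_k^2(x)\ge y$, this exceeds the threshold by at least $\psi_k^2(x)/(4\zeta)$. The function $(t-t_0)_+$ is superadditive on $t\ge0$ when $t_0\ge0$. Consequently $\mathcal F\ge\overline{\mathcal W}(y)/2$.

The derivative of $\mathcal F$ in a symmetric direction $A$ is bounded in absolute value by

$$\frac1N\int_{\mathbb R}\|GAG\|_1\,ds\le\frac1N\int_{\mathbb R}\operatorname{Tr}(|A|G^*G)\,ds=\frac{\pi\|A\|_1}{N\zeta}\le\frac{\pi\|A\|_2}{\zeta\sqrt N}.$$

Thus $\operatorname{Var}_\Phi\mathcal F\le Cv/(N\zeta^2)=CnN^{-1/2}$. Together with (21), this shows that $\mathcal F>0$ with probability tending to one. On that event, for some $x$ and some $s$ within $\zeta$ of $I_0$,

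$$\sum_kN\psi_k^2(x)\,\frac{\zeta^2}{(\lambda_k-s)^2+\zeta^2}>\frac y4.\tag{22}$$

Eigenvalues outside $I$ contribute $O(N\zeta^2)=o(1)$. Cover $I$ by $C/\zeta$ consecutive intervals of length $\zeta$. By (5), the probability that one of them contains six eigenvalues is at most $C\zeta^{-1}(N\zeta)^6\to0$. Outside this event, the left side of (22) is at most $CY_N+o(1)$. We have proved the second result.

**Theorem 2.** *Let $1/2<\alpha<1$, let $H\in\mathcal C(\alpha,\kappa)$ with $\kappa$ fixed, and let $I$ be a fixed compact interval of positive length. With probability tending to one as $N\to\infty$,*

$$Y_N\ge c\left[\frac{\ln N}{(\ln\ln N)^4}\right]^{1/(2-2\alpha)}.\tag{23}$$

## V. Renormalization group treatment of the hierarchical ensemble.

We now exhibit a member of the class that attains these exponents. For a positive integer $b$, put $r_k=b2^k$, $t_k=2^{-\sigma k}$ and $N=r_{k_*}$. Define

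$$H=\sum_{k=0}^{k_*}\sqrt{t_k/r_k}\;\Phi_k,\tag{24}$$

where $\Phi_k$ is a direct sum of GOE matrices on consecutive blocks of length $r_k$, and all these matrices are independent. This is the real ultrametric ensemble [7,8] with smallest blocks of size $b$.

If the smallest block containing $i$ and $j$ has length $r$, then $r>|i-j|$ and $S_{ij}$ is comparable to $b^\sigma r^{-2\alpha}$. Thus (2) holds with $\kappa=\kappa(\alpha,b)$. We put $\tau=\sum_{k\ge0}t_k$ and assume $I\subset(-2\sqrt\tau,2\sqrt\tau)$.

As in Ref. [7], each level is traded for a shift of the spectral parameter into the upper half-plane. To reach all $\alpha<1$ and the correct power of the logarithm, we allow a small fraction of blocks to fail at each scale and keep the accumulated errors summable.

### A. A single step.

Let $A$ be a fixed real symmetric $r\times r$ matrix. Let $t>0$, $g=rt$ and $0<\theta\le1/4$, and assume $\theta^3g\ge3$. For $\operatorname{Im}z\ge\theta t$, put

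$$G=(A+\sqrt{t/r}\,\Phi-z)^{-1},\quad m=r^{-1}\operatorname{Tr}G,\quad\omega=z+t\,\mathbb Em,\quad G^0=(A-\omega)^{-1}.$$

**Lemma 3.** *For every $x$,*

$$e^{-\theta}\le\frac{\mathbb E\operatorname{Im}G_{xx}}{\operatorname{Im}G^0_{xx}}\le e^\theta,\qquad|\omega-z|\le2\sqrt t.\tag{25}$$

*The gradients with respect to the independent standard Gaussians in $\Phi$ satisfy*

$$\|\nabla\sqrt{\operatorname{Im}m}\|^2\le\frac1{2\theta^3g^2},\qquad\|\nabla\ln\operatorname{Im}G_{xx}\|^2\le\frac2{\theta^2g}.\tag{26}$$

*Proof.* Differentiation and (d) give

$$\|\nabla m\|^2=\frac{2t}{r^3}\|G^2\|_2^2\le\frac{2\operatorname{Im}m}{\theta^3g^2},\qquad\|\nabla G_{xx}\|^2=\frac{2t}r\Big(\frac{\operatorname{Im}G_{xx}}{\operatorname{Im}z}\Big)^2.$$

These imply (26). By (c), they also imply $\mathbb E|m-\mathbb Em|^2\le2\,\mathbb E\operatorname{Im}m/(\theta^3g^2)$.

Gaussian integration by parts, in the manner of Ref. [14], yields

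$$\mathbb EG-G^0=t\,G^0\,\mathbb E\big[(m-\mathbb Em)G+G^2/r\big].$$

Take the $(x,x)$ entry and apply Cauchy–Schwarz and (d). In the first term use $\operatorname{Im}\omega\ge t\,\mathbb E\operatorname{Im}m$, and in the second use $\operatorname{Im}\omega\ge\theta t$. This gives

$$|\mathbb EG_{xx}-G^0_{xx}|\le\frac{\sqrt2+1}{\theta^2g}\big(\operatorname{Im}G^0_{xx}\;\mathbb E\operatorname{Im}G_{xx}\big)^{1/2}.\tag{27}$$

The prefactor is at most $\theta$. The ratio $s$ in (25) therefore satisfies $|\ln s|\le|s^{1/2}-s^{-1/2}|\le\theta$.

For $m^0=r^{-1}\operatorname{Tr}G^0$, we now have $|m^0|^2\le\operatorname{Im}m^0/\operatorname{Im}\omega\le e^\theta/t$. By (27), $|\mathbb Em-m^0|\le\theta e^{\theta/2}|\mathbb Em|$. Hence $|\mathbb Em|\le2/\sqrt t$. ∎

### B. The sequence of scales.

Put $g_k=r_kt_k$. Let $k_1$ be a large constant, and let $n$ satisfy $2g_{k_1}\le n\le g_{k_*}/2$.

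Split the last term of (24) into independent GOE terms of size $N$. Their values of $t$ are the fractions $\frac12,\frac14,\dots,2^{-l},2^{-l}$ of $t_{k_*}$, with $l\ge1$ chosen so that the last one has $n\le Nt<2n$. Relabel them as steps $k=k_*,\dots,k_f$, with $r_k=N$ and the corresponding new values of $t_k$ and $g_k$. Thus $g_k$ first grows geometrically, then falls geometrically to $g_{k_f}\in[n,2n)$. At every step, $t_k\le t_{k-1}\le4t_k$.

For $k\ge k_1$, define

$$\theta_k=\frac1{\ln^2(g_k/b)},\qquad\eta_k=\theta_kt_k,$$

$$\mathcal D_k=\Big\{z:\ \operatorname{Im}z\ge\eta_k,\ \operatorname{dist}(z,I)\le d_0+2\sum_{j>k}\sqrt{t_j}\Big\}.$$

The constants are chosen in the following order.

First take $d_0,\rho\in(0,1)$ such that, for all large $k_1$, the Stieltjes transform of the semicircle law of variance $\sum_{k\le k_1}t_k$ has imaginary part at least $2\rho$ at all points of the upper half-plane within $2d_0$ of $I$.

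Next, note that $\sum_{k\ge k_1}\theta_k=O(1/k_1)$, uniformly in $b,n,N$. Take $k_1$ so large that

$$21\sum_{k\ge k_1}\theta_k\le\frac\rho2,\qquad2\sum_{k>k_1}\sqrt{t_k}\le d_0,\qquad\eta_k\le\frac{d_0}2,$$

and that changing $g_k$ by a factor of at most two changes $\theta_k$ by a factor of at most two. In particular, $\eta_{k-1}\le8\eta_k$.

Finally take $b$ large. We have $\theta_k^6g_k\ge c'b$ with an absolute constant $c'>0$, so Lemma 3 applies at every step. Once $b$ is fixed, constants may depend on it.

Each $\mathcal D_k$ is convex and has a $\theta_k\eta_k$-net of at most $C_Ir_k^2$ points, where $C_I$ depends only on $I$. By (d), moving to the nearest net point changes the imaginary part of a Stieltjes transform by a factor of at most $e^{\theta_k}$.

### C. Lower bound on the density of states.

For a block $B$ of step $k$, let $H_B$ be the restriction to $B$ of the sum of all terms up to that step. Let $m_B$ be the normalized trace of its resolvent, and put

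$$\rho_B=\min\Big\{\rho,\ \inf_{\mathcal D_k}\operatorname{Im}m_B\Big\}.$$

For $k>k_1$, we have $H_B=A+\sqrt{t_k/r_k}\,\Phi$, where $A$ is the direct sum of the matrices of one or two blocks of step $k-1$. Let $\hat\rho_B$ be the average of $\rho_{B'}$ over those blocks $B'$. We condition on all steps before $k$.

We first show that

$$\hat\rho_B\ge20\theta_k\quad\Longrightarrow\quad\omega(\mathcal D_k)\subset\mathcal D_{k-1}.\tag{28}$$

By (25), only the inequality $\operatorname{Im}\omega\ge\eta_{k-1}$ needs checking. It holds at the points with $\operatorname{Im}z\ge\eta_{k-1}$. Wherever it holds, (25) improves it to

$$\operatorname{Im}\omega\ge t_ke^{-\theta_k}\hat\rho_B>8\eta_k\ge\eta_{k-1}.$$

Continuity of $\omega$ and connectedness of $\mathcal D_k$ prove (28).

Under the hypothesis of (28), $\mathbb E\operatorname{Im}m_B\ge e^{-\theta_k}\hat\rho_B$ throughout $\mathcal D_k$. By (26) and (c), the standard deviation of $\sqrt{\operatorname{Im}m_B}$ is at most $\theta_k$. At each net point we therefore have

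$$\sqrt{\operatorname{Im}m_B}\ge(e^{-\theta_k}\hat\rho_B)^{1/2}-2\theta_k,$$

except with probability $\exp(-\theta_k^5g_k^2)$. If this holds on the whole net, then $\rho_B\ge\hat\rho_B-6\theta_k$.

Say that $B$ *fails* if $\rho_B<\hat\rho_B-20\theta_k$. Failure is impossible when $\hat\rho_B<20\theta_k$. Whatever the earlier steps are, the blocks of step $k$ thus fail independently, each with probability at most

$$P_k=C_Ir_k^2\exp(-\theta_k^5g_k^2).$$

For $k_1<k<k_*$ we have $r_k\le g_k^{1/(1-\sigma)}$, and so $P_k\le e^{-2g_k/\theta_k}$ if $b$ is large. For $k\ge k_*$ we use $P_k\le CN^2e^{-n}$.

At the initial step $k_1$, say that $B$ fails if $\rho_B<\rho$. As $b\to\infty$, the matrix $H_B$ is a generalized Wigner matrix: its variances are comparable to its inverse size, and their row sums are equal and tend to $\sum_{k\le k_1}t_k$. Its empirical spectral measure therefore converges in probability to the semicircle law of that variance [15]. The domain $\mathcal D_{k_1}$ lies in a fixed compact subset of the upper half-plane. For large $b$, the failure probability is thus at most $P_{k_1}=e^{-2/\theta_{k_1}}$.

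Let $f_j$ be the fraction of failed blocks of step $j$ inside a block $B$ of step $k$. A failure loses at most $\rho<1$, so induction gives

$$\rho_B\ge\rho-\sum_{j=k_1}^k(20\theta_j+f_j).$$

For $j<k_*$, there are $M=r_k/r_j$ such blocks, and

$$\mathbb P(f_j\ge\theta_j)\le2^MP_j^{\theta_jM}\le e^{-cMg_j}\le e^{-cg_k}.$$

The last inequality uses $Mg_j=r_kt_j\ge g_k$. For $j\ge k_*$ we simply require that no failure occurs. A union bound now shows that, except with probability $CN^4e^{-cn}$,

$$\rho_B\ge\rho/2\quad\text{for every block of every step with }g_k\ge n.\tag{29}$$

### D. Upper bound on the intensities.

Let $k_0$ be the first step with $g_{k_0}\ge n$. Then $k_1<k_0<k_*$ and $g_{k_0}<2n$, and all later steps have $g_k\ge n$. Let $M_k$ be the supremum of $\operatorname{Im}[(H_B-z)^{-1}]_{xx}$ over the blocks $B$ of step $k$, the sites $x\in B$, and $z\in\mathcal D_k$. Trivially,

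$$M_{k_0}\le1/\eta_{k_0}\le Cn^{\sigma/(1-\sigma)}/\theta_{k_0}.$$

Let $k>k_0$, and condition on earlier steps for which (29) holds at step $k-1$. By (28), (25) and Jensen's inequality, $\mathbb E\ln\operatorname{Im}G_{xx}\le\ln M_{k-1}+\theta_k$ on $\mathcal D_k$. We apply (26) and (c) at every site and net point. This gives $M_k\le e^{3\theta_k}M_{k-1}$, except with probability

$$CN^3\exp(-\theta_k^4g_k/4)\le CN^3\exp(-cn/\ln^8n).$$

There are $O(\ln N)$ steps, and $\sum\theta_k$ is bounded. Hence $M_{k_f}\le CM_{k_0}$, except with probability $CN^4\exp(-cn/\ln^8n)$.

An eigenvector with eigenvalue $\lambda\in I$ satisfies $\psi^2(x)\le\eta_{k_f}\operatorname{Im}G_{xx}(\lambda+i\eta_{k_f})$. Since $N\eta_{k_f}\le4n\theta_{k_0}$, we obtain

$$Y_N\le N\eta_{k_f}M_{k_f}\le Cn^{1/(1-\sigma)}.$$

Given $y$, take $n=cy^{1-\sigma}$ with $c$ small. This is admissible when $C\le y\le N$. Bounded $y$ is covered by adjusting constants, and $Y_N\le N$ always. We arrive at the third result.

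**Theorem 3.** *Let $1/2<\alpha<1$, and let $I\subset(-2\sqrt\tau,2\sqrt\tau)$ be a compact interval of positive length. Consider the ensemble (24) with fixed $b\ge b_0(\alpha,I)$. For all $N=b2^{k_*}$, all $x$ and all $y\ge2$,*

$$\mathbb E\,\mathcal W_x(y)\le\mathbb P(Y_N\ge y)\le CN^4\exp\big(-cy^{2-2\alpha}/\ln^8y\big).\tag{30}$$

*Together with Theorem 2, this gives, in probability as $N\to\infty$,*

$$\frac{\ln Y_N}{\ln\ln N}\longrightarrow\frac1{2-2\alpha}.\tag{31}$$

*Together with Theorem 1, it gives $\mathbb E\mathcal W_x(y)=\exp(-y^{2-2\alpha+o(1)})$, uniformly for $(\ln N)^{1/(2-2\alpha)+\varepsilon}\le y\le N^{1-\varepsilon}$.*

## VI. Conclusion.

For the PRBM ensemble with $1/2<\alpha<1$ and any fixed bandwidth, large eigenfunction intensities are much more frequent than in the GOE, Eqs. (19) and (20). In particular, a bound $\|\psi\|_\infty^2\le(\ln N)^A/N$ for all eigenvectors in a fixed energy interval fails with probability tending to one whenever $A<1/(2-2\alpha)$. These statements neither assume nor prove that the states are extended.

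For the hierarchical ensemble with large fixed blocks, the same bound holds in the bulk for every $A>1/(2-2\alpha)$. The threshold is therefore optimal for the class (2). For this ensemble, Theorem 3 also replaces the factor $N^\varepsilon$ of Ref. [7] by the optimal power of $\ln N$, and it covers the range $3/4\le\alpha<1$ left open there. Unlike Ref. [7], it requires the smallest blocks to be large.

The exponent $1/(2-2\alpha)$ tends to the GOE value $1$ as $\alpha\to1/2$ and diverges at the transition. In terms of the effective dimension of Ref. [1], it equals $d/(d-2)$. Our results do not contradict the perturbative calculations of that paper, which concern low moments. They show that closeness to the GOE cannot extend to high moments or extreme values.

We expect an upper bound of the form (30) to hold in the bulk for the profile (1) as well. This remains open, as do the correct powers of $\ln y$ in (19) and (30).
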